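\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{A\!\!}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\clip}{\mathsf{clip}_c}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\ps}{\theta_{PS}}
\newcommand{\err}{\hat{\theta}}
\newcommand{\sDP}{\sigma_{\mathsf{DP}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Clipped SGD for Performative Prediction:\\ A Short Proof of the Clipping Bias Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{li2025clipped}, which bounds the mean squared distance between projected clipped SGD (PCSGD) and the performative stable solution for strongly convex losses. We subtract the bias and noise terms of the bound from the squared error and control the difference by one induction. No recursion is unrolled, no weighted sum is estimated, and no auxiliary lemma is needed. The bias term improves by a factor of $8$, and the argument covers the whole stated range of step sizes, including the upper half, where the original proof has a gap. A one-dimensional example shows that the resulting bound on the displacement of fixed points is tight within a factor of $3$.
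\end{abstract}

\section{Introduction}

In performative prediction \citep{perdomo2020performative}, deploying a model changes the distribution of the data on which it is next trained. A natural target is then a performative stable (PS) solution, that is, a model which is optimal for the distribution it induces. For strongly convex losses and a sufficiently weak distribution shift, stochastic gradient descent (SGD) reaches this solution \citep{mendler2020stochastic,drusvyatskiy2023stochastic}. Private training adds noise to the gradients and clips them \citep{abadi2016deep}. Clipping causes a bias even when the distribution is fixed \citep{chen2020understanding,koloskova2023revisiting}.

\citet{li2025clipped} analyzed the two effects together. Their main theorem\footnote{This is the upper bound, Theorem 3, proved in their Appendix B. The companion lower bound is their Theorem 4. All numbering and comments refer to the arXiv version of January 2025. Their results on non-convex losses and on DiceSGD are outside our scope.} bounds the mean squared error of PCSGD by a transient term, a noise term and a clipping bias. The proof derives a recursion from a one-step lemma and an inner product lemma, the latter resting on a gradient deviation lemma of \citet{perdomo2020performative}. It unrolls the recursion and estimates two weighted sums through a further lemma from \citet{li2022multi}. We know of no other proof. General results on biased stochastic gradients, such as \citep{ajalloeian2020convergence} and \citep[Appendix A]{narang2023multiplayer}, restrict the step size in terms of a smoothness constant, so they do not yield the statement.

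Our proof uses familiar ideas. Viewing the algorithm as biased SGD on the problem frozen at the PS solution is due to \citet{drusvyatskiy2023stochastic}, and the estimate of the clipping error is that of \citet{li2025clipped}. \citet[\S4.2]{bottou2018optimization} subtract the limiting error to obtain a contraction for constant steps, and \citet{mendler2020stochastic} use induction for steps of order $1/t$. Strong convexity and bounded gradients are known to bound the distance to the minimizer \citep{rakhlin2012making,nguyen2018sgd}. Combining these ideas gives the following.
\begin{itemize}
\item We prove the upper bound from first principles in under a page. The whole argument is a drift inequality followed by an induction on one signed Lyapunov function. It gives smaller constants and does not need monotone step sizes.
\item We cover the step sizes for which the contraction factor is negative. The original statement allows them, but unrolling is invalid there. In our induction they take one line.
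\item As a complement, we give a lower bound whose fixed point is found by solving one linear equation. It shows that the amplification of the bias by distribution shift occurs up to a ceiling set by the gradient bound.
\end{itemize}
We describe the problem in \S\ref{sec:setup} and state the results in \S\ref{sec:main}. The proofs are in \S\ref{app:upper} and \S\ref{app:lower}.

\medskip
\noindent{\bf Notations.} We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\mathcal{P}_{\cX}$ for the projection onto $\cX$. Gradients are taken in the first argument.

\section{Problem Setup}\label{sec:setup}

Let $\cX\subseteq\RR^d$ be closed and convex. Each $\theta\in\cX$ induces a distribution $\cD(\theta)$ on a subset $\sZ$ of a Euclidean space. For a loss $\ell(\theta;z)$ that is differentiable in $\theta$, put
\[
f(\theta;\theta'):=\EE_{Z\sim\cD(\theta')}[\ell(\theta;Z)],\qquad
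\nabla f(\theta;\theta')=\EE_{Z\sim\cD(\theta')}[\nabla\ell(\theta;Z)].
\]
Differentiation under the expectation is justified by A\ref{a:bound} below.

\begin{definition}\label{def:ps}
A point $\ps\in\cX$ is a PS solution if it minimizes $f(\cdot\,;\ps)$ over $\cX$.
\end{definition}

Fix a threshold $c>0$, and let $\clip(g):=\min\{1,c/\norm{g}\}\,g$, with $\clip(0)=0$. Starting from a given $\theta_0\in\cX$, PCSGD computes
\begin{equation}\label{eq:algo}
\theta_t=\mathcal{P}_{\cX}(\theta_{t-1}-\gamma_t g_t),\qquad
g_t:=\clip(\nabla\ell(\theta_{t-1};Z_t))+\zeta_t,\qquad t\ge1.
\end{equation}
Given the past, $Z_t\sim\cD(\theta_{t-1})$ and $\zeta_t\sim\mathcal{N}(0,\sDP^2I)$ are independent. The choice $\sDP=0$ gives the algorithm without privacy noise. The conditional mean of $g_t$ is $h(\theta_{t-1})$, where
\[
h(\theta):=\EE_{Z\sim\cD(\theta)}[\clip(\nabla\ell(\theta;Z))].
\]
A zero of $h$ in $\cX$ is called a \emph{fixed point} of PCSGD.

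\section{Main Results for PCSGD}\label{sec:main}

We work under the hypotheses of \citet{li2025clipped}, who number them A1, A2, A3 and A5. Each is required for all $\theta,\theta',\bar\theta\in\cX$ and $z,z'\in\sZ$.

\begin{Assumption}\label{a:scvx}
$f(\theta';\bar\theta)\ge f(\theta;\bar\theta)+\ip{\nabla f(\theta;\bar\theta)}{\theta'-\theta}+\frac{\mu}{2}\norm{\theta'-\theta}^2$.
\end{Assumption}
\begin{Assumption}\label{a:lip}
$\norm{\nabla\ell(\theta;z)-\nabla\ell(\theta';z')}\le L(\norm{\theta-\theta'}+\norm{z-z'})$, and $\ell$ is bounded below on $\cX\times\sZ$.
\end{Assumption}
\begin{Assumption}\label{a:bound}
$\norm{\nabla\ell(\theta;z)}\le G$.
\end{Assumption}
\begin{Assumption}\label{a:shift}
$\inf\EE\norm{Z-Z'}_1\le\beta\norm{\theta-\theta'}$, where the infimum runs over the couplings $(Z,Z')$ of $\cD(\theta)$ and $\cD(\theta')$.
\end{Assumption}

When $\beta<\mu/L$, there is a unique PS solution; see \citet{perdomo2020performative} or \citet[Theorem 1]{narang2023multiplayer}. We use only its defining property. Set
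\[
\tmu:=\mu-L\beta,\qquad b:=\max\{G-c,0\},\qquad \err_t:=\theta_t-\ps .
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Assume A\ref{a:scvx}--A\ref{a:shift} and $\beta<\mu/L$. Let the step sizes obey
\[
\text{(i)}\ \ \frac{\gamma_{t-1}}{\gamma_t}\le1+\frac{\tmu\gamma_t}{2}\quad(t\ge2),
\qquad\qquad
\text{(ii)}\ \ 0<\gamma_t\le\frac{2}{\tmu}\quad(t\ge1).
\]
Then, with $v:=G^2+d\sDP^2$, for every $t\ge1$,
\begin{equation}\label{eq:main}
\EE\norm{\err_t}^2\le\prod_{i=1}^{t}(1-\tmu\gamma_i)\,\norm{\err_0}^2+\frac{2v}{\tmu}\gamma_t+\frac{b^2}{\tmu^2}.
\end{equation}
If all steps are at most $1/\tmu$, then \eqref{eq:main} also holds with $v:=\min\{c,G\}^2+d\sDP^2$.
\end{theorem}

See \S\ref{app:upper} for the proof. Theorem 3 of \citet{li2025clipped} is \eqref{eq:main} for non-increasing steps, with $v$ replaced by the larger constant $2(c^2+G^2)+d\sDP^2$ and $b^2$ replaced by $8b^2$. It therefore follows term by term.

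The proof rests on the following picture. Outside the ball of radius $R:=b/\tmu$ around $\ps$, the mean step points inward, and the excess $\norm{\err_t}^2-R^2$ obeys a recursion with no bias term. Condition (i) ensures that subtracting $2v\gamma_t/\tmu$ removes the noise term too. A pure contraction remains, so there is nothing to sum.

\begin{remark}[Large steps]
Condition (ii) allows $1-\tmu\gamma_t<0$, and an upper bound cannot be propagated through a negative factor. Indeed, the unrolled inequality in \citep[Appendix B]{li2025clipped} can fail in this range. For $\gamma_t\equiv2/\tmu$ and $\theta_0=\ps$, the contributions of the first two steps cancel, and it reads $\EE\norm{\err_2}^2\le0$. This is false for $\ell(\theta;z)=\theta^2/2$ on $\cX=[-1,1]$ with $\sDP>0$. Theorem \ref{thm:upper} shows that their final bound is nevertheless correct.
\end{remark}

We turn to tightness. By \eqref{eq:radius} and \eqref{eq:drift} below, every fixed point $\theta_\infty$ satisfies
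\begin{equation}\label{eq:rho}
\norm{\theta_\infty-\ps}\le\rho:=\min\Big\{\frac{b}{\tmu},\ \frac{G}{\mu}\Big\}.
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<c<G$, $\mu>0$, $L\ge3\mu/2$ and $0\le\beta<\mu/L$. There is a problem with $d=1$ that satisfies A\ref{a:scvx}--A\ref{a:shift} with these constants, for which PCSGD has exactly one fixed point $\theta_\infty$, and $|\theta_\infty-\ps|=\rho/3$.
\end{theorem}

See \S\ref{app:lower} for the proof. If $L\beta/\mu\le c/G$, the squared bias in Theorem \ref{thm:lower} equals $(G-c)^2/(9\tmu^2)$. This is the $\Omega(1/\tmu^2)$ amplification of \citet[Theorem 4]{li2025clipped}. For larger $\beta$ the bias saturates. By \eqref{eq:rho} this is unavoidable: under A\ref{a:bound}, with $\mu$ and $G$ held fixed, the bias cannot diverge as $\beta\uparrow\mu/L$.

\paragraph{Conclusions.} For strongly convex losses, the error bound for PCSGD follows from one drift inequality and one induction, over the whole stated range of step sizes. The same inequalities locate the worst-case fixed point within a factor of $3$ when $L\ge3\mu/2$.

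\begin{thebibliography}{99}

\bibitem[Abadi et~al.(2016)]{abadi2016deep}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang.
Deep learning with differential privacy. In \emph{ACM CCS}, pages 308--318, 2016.

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian2020convergence}
A.~Ajalloeian and S.~U. Stich.
On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem[Bottou et~al.(2018)]{bottou2018optimization}
L.~Bottou, F.~E. Curtis, and J.~Nocedal.
Optimization methods for large-scale machine learning. \emph{SIAM Review}, 60(2):223--311, 2018.

\bibitem[Chen et~al.(2020)]{chen2020understanding}
X.~Chen, Z.~S. Wu, and M.~Hong.
Understanding gradient clipping in private SGD: A geometric perspective. In \emph{NeurIPS}, 2020.

\bibitem[Drusvyatskiy and Xiao(2023)]{drusvyatskiy2023stochastic}
D.~Drusvyatskiy and L.~Xiao.
Stochastic optimization with decision-dependent distributions. \emph{Mathematics of Operations Research}, 48(2):954--998, 2023.

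\bibitem[Koloskova et~al.(2023)]{koloskova2023revisiting}
A.~Koloskova, H.~Hendrikx, and S.~U. Stich.
Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In \emph{ICML}, 2023.

\bibitem[Li et~al.(2022)]{li2022multi}
Q.~Li, C.-Y. Yau, and H.-T. Wai.
Multi-agent performative prediction with greedy deployment and consensus seeking agents. In \emph{NeurIPS}, 2022.

\bibitem[Li et~al.(2025)]{li2025clipped}
Q.~Li, M.~Yemini, and H.-T. Wai.
Clipped SGD algorithms for performative prediction: Tight bounds for clipping bias and remedies. arXiv:2404.10995, April 2024, revised January 2025. Conference version in \emph{ICML}, PMLR 267:36667--36689, 2025.

\bibitem[Mendler-D{\"u}nner et~al.(2020)]{mendler2020stochastic}
C.~Mendler-D{\"u}nner, J.~C. Perdomo, T.~Zrnic, and M.~Hardt.
Stochastic optimization for performative prediction. In \emph{NeurIPS}, 2020.

\bibitem[Narang et~al.(2023)]{narang2023multiplayer}
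A.~Narang, E.~Faulkner, D.~Drusvyatskiy, M.~Fazel, and L.~J. Ratliff.
Multiplayer performative prediction: Learning in decision-dependent games. \emph{JMLR}, 24(202):1--56, 2023. Numbering as in arXiv:2201.03398.

\bibitem[Nguyen et~al.(2018)]{nguyen2018sgd}
L.~M. Nguyen, P.~H. Nguyen, M.~van Dijk, P.~Richt\'arik, K.~Scheinberg, and M.~Tak\'a\v{c}.
SGD and Hogwild! convergence without the bounded gradients assumption. In \emph{ICML}, 2018.

\bibitem[Perdomo et~al.(2020)]{perdomo2020performative}
J.~C. Perdomo, T.~Zrnic, C.~Mendler-D{\"u}nner, and M.~Hardt.
Performative prediction. In \emph{ICML}, 2020.

\bibitem[Rakhlin et~al.(2012)]{rakhlin2012making}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Making gradient descent optimal for strongly convex stochastic optimization. In \emph{ICML}, 2012.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $R:=b/\tmu$ and $\varphi:=f(\cdot\,;\ps)$.

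\paragraph{The drift.} Let $\theta\in\cX$ and $e:=\theta-\ps$. Strong convexity of $\varphi$, first-order optimality of $\ps$, and A\ref{a:bound} give, in this order,
\begin{equation}\label{eq:radius}
\mu\norm{e}^2\le\ip{\nabla\varphi(\theta)-\nabla\varphi(\ps)}{e}\le\ip{\nabla\varphi(\theta)}{e}\le G\norm{e}.
\end{equation}
In particular, $\norm{e}\le G/\mu$. Clipping moves a vector of norm at most $G$ by at most $b$. So by A\ref{a:lip}, any coupling $(Z,Z')$ of $\cD(\theta)$ and $\cD(\ps)$ satisfies
\[
\norm{\clip(\nabla\ell(\theta;Z))-\nabla\ell(\theta;Z')}\le b+L\norm{Z-Z'}_1 .
\]
Taking expectations and using A\ref{a:shift} gives $\norm{h(\theta)-\nabla\varphi(\theta)}\le b+L\beta\norm{e}$. With \eqref{eq:radius}, this yields
\begin{equation}\label{eq:drift}
2\ip{h(\theta)}{e}\ge2\tmu\norm{e}\,(\norm{e}-R)\ge\tmu\,(\norm{e}^2-R^2),
\end{equation}
where the last two expressions differ by $\tmu(\norm{e}-R)^2$.

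\paragraph{The induction.} Put $\gamma_0:=\gamma_1$, so that (i) also holds for $t=1$, and define
\[
V_t:=\EE\norm{\err_t}^2-R^2-\frac{2v}{\tmu}\gamma_t,\qquad
\Pi_t:=\prod_{i=1}^t(1-\tmu\gamma_i).
\]
The theorem says that $V_t\le\Pi_t\norm{\err_0}^2$. This is clear for $t=0$. Assume it for $t-1$, and let $a:=\tmu\gamma_t$.

\emph{Suppose $a\le1$.} Projection does not increase the distance to $\ps\in\cX$, and $\EE\norm{g_t}^2\le\min\{c,G\}^2+d\sDP^2\le v$. Expanding $\norm{\err_{t-1}-\gamma_tg_t}^2$ and applying \eqref{eq:drift}, we get
\begin{align*}
\EE\norm{\err_t}^2-R^2
&\le\EE\norm{\err_{t-1}}^2-R^2-2\gamma_t\,\EE\ip{h(\theta_{t-1})}{\err_{t-1}}+v\gamma_t^2\\
&\le(1-a)\big(\EE\norm{\err_{t-1}}^2-R^2\big)+v\gamma_t^2\\
&=(1-a)V_{t-1}+\frac{2v}{\tmu}\Big[(1-a)\gamma_{t-1}+\frac a2\gamma_t\Big].
\end{align*}
By (i), the bracket is at most $\big((1-a)(1+\frac a2)+\frac a2\big)\gamma_t=(1-\frac{a^2}{2})\gamma_t\le\gamma_t$. Hence $V_t\le(1-a)V_{t-1}\le\Pi_t\norm{\err_0}^2$.

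\emph{Suppose $a>1$.} Since $v\ge G^2$, \eqref{eq:radius} gives $2v\gamma_t/\tmu\ge2G^2/\mu^2\ge\EE\norm{\err_t}^2+\norm{\err_0}^2$. Hence $V_t\le-\norm{\err_0}^2\le\Pi_t\norm{\err_0}^2$, because $|\Pi_t|\le1$ by (ii).

This proves \eqref{eq:main}. Only the second case used $v\ge G^2$, so the last assertion of the theorem follows as well. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We adapt the two-point examples of \citet{koloskova2023revisiting} and \citet{li2025clipped}. The change is that the rarer sample has a constant gradient. It is then always clipped, and no case analysis is needed.

Let $H:=c+\tmu\rho\in(c,G]$ and $z_0:=2G/L$. Take $\cX:=[0,G/(3\mu)]$, $\sZ:=[-G/L,0]\cup\{z_0\}$, and
\[
\ell(\theta;z_0):=H\theta,\qquad
\ell(\theta;z):=\tfrac34\mu\theta^2+Lz\theta\quad(z\ne z_0).
\]
Let $\cD(\theta)$ put mass $1/3$ on $z_0$ and mass $2/3$ on $-(H+3L\beta\theta)/(2L)$. The latter point lies in $[-G/L,0]$, because $0\le3L\beta\theta\le G$.

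All gradients lie in $[-G,G]$, which is A\ref{a:bound}. The loss is bounded. The Lipschitz bound in A\ref{a:lip} holds within each of the two pieces of $\sZ$ since $3\mu/2\le L$, and between them since they are $2G/L$ apart. Matching corresponding atoms of $\cD(\theta)$ and $\cD(\theta')$ costs $\frac23\cdot\frac32\beta|\theta-\theta'|$, which gives A\ref{a:shift}. Finally, $\nabla f(\theta;\theta')=\mu\theta-L\beta\theta'$, so A\ref{a:scvx} holds and $\ps=0$.

The mean clipped gradient is
\[
h(\theta)=\frac c3+\frac23\,\clip\Big(\frac{3\tmu\theta-H}{2}\Big).
\]
Since $\clip(u)=-c/2$ holds only for $u=-c/2$, the unique zero of $h$ is $\theta_\infty=(H-c)/(3\tmu)=\rho/3$. It belongs to $\cX$ because $\rho\le G/\mu$. \qed

\end{document}
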